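\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[mathscr]{euscript}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Guarantees for Multiple-Source Adaptation\\ with an Unknown Target Conditional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For multiple-source adaptation with distinct conditional distributions, Hoffman, Mohri and Zhang bound the target loss by a quantity $\e_T$ defined through R\'enyi divergences of order $\alpha$. Their predictor is built from the conditional distribution of the target, which the learner does not know. We remove this dependence and determine its exact cost. For $p$ real-valued source predictors and any convex loss, a new combination rule has loss at most $C_\alpha(p)\,\e_T$ on all mixtures and all target conditionals simultaneously. The constant $C_\alpha(p)\le p^{1/\alpha}$ has a closed form, and it is optimal for every $p$ and $\alpha$. The factor previously available was $p$. We also give rules that use no labels, with factors $4$ for the squared loss and $O(\log p)$ for the cross-entropy loss, and lower bounds that match these as $p$ grows, the second up to a constant. Our algorithms for these rules come with global guarantees.
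\end{abstract}

\section{Introduction}

A learner is often given several predictors, each trained by a different party on its own population, and must serve a new population about which it has no data. A clinic may inherit risk scores from the hospitals of its region, and a retailer may inherit one rating model per product category. The new inputs can reasonably be modeled as a mixture of the old ones. The labels are less predictable: hospitals and reviewers differ in how they label the same input, and the new population may differ from all of them.

This is the multiple-source adaptation (MSA) problem of \citet{MMR08,MMR09}. They proved that if $p$ domains share a labeling function and each predictor has loss at most $\e$ on its own domain, then some distribution-weighted combination has loss arbitrarily close to $\e$, or less, on every mixture. \citet{HMZ18} extended the result to stochastic labels and distinct conditionals, with $\e$ replaced by a quantity $\e_T$ that grows with the divergence of the target conditional $T$ from the source conditionals. Later work replaced density estimates by a domain classifier \citep{CMSZ21}, made use of a few target labels \citep{MMRSW21}, and developed the theory for model routing \citep{DMMM25} and generative models \citep{CMZ26}. Recently, \citet{ZMF26} gave a convex formulation that needs no source training data and yields an a posteriori bound on the loss.

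The regression guarantee in the main theorem of \citet{HMZ18} is uniform over the mixture weights, but it is not uniform over $T$. Its proof applies a fixed-point argument to the source marginals labeled by $T$, so the predictor changes with $T$. To our knowledge, the best factor available for a single predictor and a general convex loss is $p$, attained by uniform weights \citep[Theorem 8]{MMR09}. For losses that obey the triangle inequality, \citet{MMR08} obtain a factor $3$ over all labeling functions consistent with the source predictors.

We prove a guarantee that holds over an arbitrary family of target conditionals, with the best possible constant. For a family of size $m$, possibly infinite, that constant is $C_\alpha(\min\{m,p\})$. The case $m=1$ gives the bound of \citet{HMZ18}, and the case $m=\infty$ gives a predictor determined by the sources alone. For $\alpha=2$, the factor drops from $10$ to $2$ with ten sources, and from $101$ to $5.5$ with $101$ sources. For the squared loss and the cross-entropy loss, we further obtain the factors $4$ and $2+16\log p$ from a concave maximization that uses no labels.

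\section{Problem setup}

Let $\cX$ and $\cY$ be finite input and output spaces. There are $p\ge2$ source distributions $\sD_k(x,y)=P_k(x)\sD_k(y|x)$, and every $x$ lies in the support of some marginal $P_k$. We write $\Delta$ for the simplex in $\Rset^p$, $\Delta^\circ$ for its points with positive coordinates, and $P_z=\sum_kz_kP_k$. Logarithms are natural.

In the \emph{regression model}, a predictor is a map $h\colon\cX\to\Rset$ and the loss $L\colon\Rset\times\cY\to\Rset_+$ is convex in its first argument. In the \emph{probability model}, $h(x)=h(x,\cdot)$ is a probability vector on $\cY$ and $L(h(x),y)=-\log h(x,y)$. The expected loss under $\sD$ is $\cL(\sD,h)$. The source predictors satisfy $\cL(\sD_k,h_k)\le\e$ and $L(h_k(x),y)\le M$, where $\e>0$.

A target is specified by a mixture weight $\lambda\in\Delta$ and a conditional $T$:
\[
\sD_{\lambda,T}(x,y)=P_\lambda(x)\,T(y|x).
\]
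We write $\sD_{k,T}$ when $P_\lambda$ is replaced by $P_k$. The loss is linear in $\lambda$, so upper bounds need only be proved for these $p$ targets. The distribution-weighted combination of \citet{MMR08} is
\[
h_z(x)=\sum_{k=1}^p\frac{z_kP_k(x)}{P_z(x)}\,h_k(x),\qquad z\in\Delta^\circ .
\]

For $\alpha>1$, let $\beta=\alpha/(\alpha-1)$. On the support of $P_k$, define
\[
A_k^T(x)=\sum_y\frac{T(y|x)^\alpha}{\sD_k(y|x)^{\alpha-1}},\qquad
B_k(x)=\sum_y\sD_k(y|x)\,L(h_k(x),y)^\beta ,
\]
and set both to zero elsewhere. Thus $\frac1{\alpha-1}\log A_k^T(x)$ is the R\'enyi divergence of $T(\cdot|x)$ from $\sD_k(\cdot|x)$. Let $A_T=\max_k\E_{P_k}A_k^T$ and $B=\max_k\E_{P_k}B_k$. Statements that involve $\alpha$ concern only conditionals with $A_T<\infty$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_yT(y|x)L(h_k(x),y)\le A_k^T(x)^{1/\alpha}B_k(x)^{1/\beta}\qquad\text{whenever }P_k(x)>0 .
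\end{equation}
We will use three benchmarks:
\[
e_T=\max_k\cL(\sD_{k,T},h_k),\qquad
\sigma_T=A_T^{1/\alpha}B^{1/\beta},\qquad
\e_T=A_T^{1/\alpha}\e^{1/\beta}M^{1/\alpha}.
\]
They satisfy $e_T\le\sigma_T\le\e_T$, by \eqref{eq:holder}, H\"older's inequality and $B\le\e M^{\beta-1}$.

In this notation, the regression part of Theorem 1 of \citet{HMZ18} reads as follows. For each $T$ and $\delta>0$, there is a smoothed distribution-weighted combination whose loss on every $\sD_{\lambda,T}$ is at most $\e_T+\delta$, for all $\alpha>1$. Their normalized solution for the cross-entropy loss with distinct conditionals depends on $T$ in the same way. Their guarantee for unnormalized predictors does not, and we leave it unchanged.

\section{Theoretical analysis}

We begin with arbitrary convex losses and then turn to the squared loss and the cross-entropy loss.

\subsection{Stochastic scenario}

Let $\kappa_0=2^\beta-1$, and for $n\ge1$ define
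\[
C_\alpha(n)=
\begin{cases}
\big(1+(n-1)\kappa_0^{1-\alpha}\big)^{1/\alpha}&\text{if } n-1\le\kappa_0^\alpha,\\[3pt]
\frac12\big(1+(n-1)^{1/\alpha}\big)&\text{otherwise.}
\end{cases}
\]
Then $C_\alpha(1)=1$ and $\frac12n^{1/\alpha}\le C_\alpha(n)\le n^{1/\alpha}$. For example, $C_2(n)=\sqrt{(n+2)/3}$ for $n\le10$. Our rule uses the parameters
\begin{equation}\label{eq:param}
a=\min\Big\{1,\frac{2^\beta}{1+(p-1)^{1/\alpha}}\Big\},\qquad
\kappa=2^\beta-a,\qquad r=\frac{\beta\,2^{\beta-1}}{\kappa}.
\end{equation}
For $z\in\Delta^\circ$, the \emph{distribution-weighted center} is
\begin{equation}\label{eq:center}
g_z(x)=\argmin_{v\in\Rset}\ \sum_{k=1}^pz_kP_k(x)^\beta\,|v-h_k(x)|^{1+r}.
\end{equation}
Powers of the densities also appear in the norm combinations of \citet{MMR09}, as the weights of a linear average. The predictor $g_z$ belongs to the compact convex set $\cH$ of functions $h$ with $\min_kh_k(x)\le h(x)\le\max_kh_k(x)$ for all $x$.

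\begin{theorem}\label{th:main}
In the regression model, fix $\alpha>1$. Let $\cT$ be any nonempty family of target conditionals, finite or infinite, and let $n=\min\{|\cT|,p\}$. There is a predictor $h\in\cH$ such that
\[
\cL(\sD_{\lambda,T},h)\le C_\alpha(n)\,\sigma_T\le C_\alpha(n)\,\e_T
\qquad\text{for all }T\in\cT\text{ and }\lambda\in\Delta .
\]
Moreover, for every $\gamma>0$ there is a $z\in\Delta^\circ$, chosen without reference to $\cT$, such that
$\cL(\sD_{\lambda,T},g_z)\le C_\alpha(p)A_T^{1/\alpha}(B+\gamma)^{1/\beta}$ for all $T$ and $\lambda$.
\end{theorem}

Appendix~\ref{app:theory} contains the proof. For a single conditional, the theorem recovers the bound of \citet{HMZ18}. The use of a moment of the loss in place of $M$ follows \citet[Lemma 1]{MMR09}. For the family of all conditionals, the theorem gives one predictor that needs from each source only $P_k$, $h_k$ and $B_k$. Its factor is at most $2$ as soon as $\alpha\ge\log_2p$. The next result, proved in Appendix~\ref{app:lower}, shows that no predictor of any form has a better constant.

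\begin{theorem}\label{th:lower}
Let $\alpha>1$, $1\le n\le p$ and $c<C_\alpha(n)$. There is a regression problem with $p$ sources and three labels, and a family $\cT$ of $n$ conditionals, such that every $h\colon\cX\to\Rset$ satisfies $\cL(\sD_{\lambda,T},h)>c\,\e_T$ for some $T\in\cT$ and $\lambda\in\Delta^\circ$.
\end{theorem}

Since $C_\alpha(2)>1$, the bound $\e_T+\delta$ cannot hold uniformly in $T$, even for two sources.

The rule \eqref{eq:center} is tuned to one order $\alpha$ and to real predictions. If we give up the exact constant, the original rule $h_z$ handles all orders at once, in both models. For $c\ge0$, let
\[
\chi_T(c)=\max_k\ \E_{(x,y)\sim\sD_k}\Big(\frac{T(y|x)}{\sD_k(y|x)}-c\Big)_+^{\alpha}.
\]

\begin{theorem}\label{th:all}
In either model, for every $\gamma>0$ there is a $z\in\Delta^\circ$ such that, for all $\alpha>1$, $c\ge0$, $T$ and $\lambda$,
\[
\cL(\sD_{\lambda,T},h_z)\le(\e+\gamma)\Big[c+\big(pM\chi_T(c)/\gamma\big)^{1/\alpha}\Big].
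\]
In particular, $\gamma=\e$ and $c=0$ give the bound $2p^{1/\alpha}\e_T\le4C_\alpha(p)\,\e_T$.
\end{theorem}

This is also proved in Appendix~\ref{app:theory}. With $c=1$ and $\alpha$ fixed, the bound tends to $\e+\gamma$ as $\chi_T(1)\to0$. By comparison, $\e_T$ never falls below $\e^{1/\beta}M^{1/\alpha}$.

\subsection{Regression model with the squared loss}

Call a predictor \emph{label-free} if it is determined by the marginals $P_k$ and the predictors $h_k$ alone. For the next two theorems, the benchmark is $e_T$, so the upper bounds also hold with $\e_T$ for every $\alpha$. The upper bounds are proved in Appendix~\ref{app:specific} and the lower bounds in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:square}
For the squared loss and any $\delta>0$, there is a label-free combination $h_z$ such that
\[
\cL(\sD_{\lambda,T},h_z)\le4e_T+\delta\qquad\text{for all }T\text{ and }\lambda .
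\]
For $p\ge3$, no predictor achieves this in general with $4$ replaced by a constant below $(2p/(p+2))^2$.
\end{theorem}

The triangle inequality alone shows that any function within mean squared distance $\e$ of every $h_k$ has loss at most $4\e$ when $e_T\le\e$. The theorem attains the factor $4$ with a distribution-weighted combination, for all values of $e_T$ at once, and shows that it is asymptotically optimal.

\subsection{Probability model with the cross-entropy loss}

The cross-entropy loss obeys no triangle inequality. Even so, the label-free factor $p$ of the uniform weights can be reduced exponentially.

\begin{theorem}\label{th:log}
For the cross-entropy loss and any $\delta>0$, there is a normalized label-free predictor $h$ such that
\[
\cL(\sD_{\lambda,T},h)\le(2+16\log p)\,e_T+\delta\qquad\text{for all }T\text{ and }\lambda .
\]
No normalized predictor achieves this in general with a factor below $\log\lfloor\sqrt p\rfloor/(1+\log3)$.
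\end{theorem}

When the sources and the target share one conditional, $e_T\le\e$. Theorems~\ref{th:square} and~\ref{th:log} then give the cost of having no labels in the classical MSA problem.

\section{Algorithms}

The DC algorithm of \citet{HMZ18} is not known to reach a global optimum. For the rules of Theorem~\ref{th:main} (with $n=p$) and Theorems~\ref{th:square} and~\ref{th:log}, we give procedures with global guarantees. We assume that the sums over $\cX$ and the one-dimensional convex problems \eqref{eq:center} are evaluated exactly.

\subsection{Optimization problem}

The proof of Theorem~\ref{th:main} reduces the infinitely many targets to $p$ functions of $z$.

\begin{lemma}\label{lem:potential}
There are continuous functions $\Phi_1,\dots,\Phi_p\colon\Delta^\circ\to\Rset_+$, given by \eqref{eq:phi} below, such that for all $z$, $j$ and $T$,
\[
\sum_{k=1}^pz_k\Phi_k(z)\le B
\qquad\text{and}\qquad
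\cL(\sD_{j,T},g_z)\le C_\alpha(p)\,A_T^{1/\alpha}\,\Phi_j(z)^{1/\beta}.
\]
\end{lemma}

It therefore suffices to bring every $\Phi_j$ down to about $B$. Given $g_z$, all of them can be evaluated in $O(p^2|\cX|)$ operations.

\subsection{Multiplicative updates}

We use the method of \citet{FS99} for solving games; see \citet{DMMM25} and \citet{CMZ26} for related algorithms in MSA. If $B=0$, every $z$ works, so assume $B>0$. Given $\theta\in(0,\frac12]$, let $N=\lceil p^2\theta^{-4}\log p\rceil$ and $\Lambda=pB/\theta$. Start from the uniform vector $\pi^1\in\Delta$ and set
\[
z^i_j=(1-\theta)\pi^i_j+\frac\theta p,\qquad
\pi^{i+1}_j\propto\pi^i_j\exp\Big(\sqrt{\tfrac{8\log p}{N}}\ \frac{\Phi_j(z^i)}{\Lambda}\Big).
\]

\begin{proposition}\label{prop:mw}
The average $g=\frac1N\sum_{i=1}^Ng_{z^i}$ satisfies $\cL(\sD_{\lambda,T},g)\le(1+3\theta)\,C_\alpha(p)\,\sigma_T$ for all $T$ and $\lambda$.
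\end{proposition}

The proof is in Appendix~\ref{app:mw}.

\subsection{Concave program}

Given maps $u_k\colon\cX\to\Rset^d$, let $u_z=\sum_kz_kP_ku_k/P_z$, and for $\gamma>0$ consider
\begin{equation}\label{eq:concave}
\max_{z\in\Delta^\circ}\ G(z)+\frac\gamma p\sum_k\log z_k,
\qquad\text{where }G(z)=\sum_kz_k\,\E_{P_k}\|u_z-u_k\|^2 .
\end{equation}
This is an analogue of the classical dual of the smallest enclosing ball problem. Appendix~\ref{app:specific} shows that the objective is concave. For Theorem~\ref{th:square}, we solve it with $u_k=h_k$ and return $h_z$. For Theorem~\ref{th:log}, we solve it with $u_k(x,y)=\sqrt{h_k(x,y)}$ and return
\begin{equation}\label{eq:logrule}
h=\Big(1-\frac1p\Big)\bar h+\frac1p\,h^0,\qquad
\bar h(x,y)=\frac{u_z(x,y)^2}{\|u_z(x)\|^2},
\end{equation}
where $h^0$ is the distribution-weighted combination with uniform weights.

\section{Conclusion}

For real predictions and general convex losses, not knowing the target conditional multiplies the worst-case MSA guarantee by exactly $C_\alpha(p)$. Without any labels, the factor is asymptotically $4$ for the squared loss and of order $\log p$ for the cross-entropy loss. Our analysis takes the source marginals as known. Finite-sample versions, and the exact label-free constants for each $p$, remain open.

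\appendix

\section{Lower bounds}\label{app:lower}

In each construction, an input is a set of sources, namely those that give it positive mass.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Duplicating a source does not change $\e_T$, so it suffices to construct $n$ sources. Let $q=\min\{1,(n-1)\kappa_0^{-\alpha}\}$. The inputs are the subsets of $[n]$ of size one or two, with
\[
P_j(\{j\})=1-q,\qquad P_j(\{j,k\})=\frac q{n-1}\quad(k\ne j).
\]
Inputs with no mass are discarded. If $n=1$, all terms concerning pairs are absent.

Let $\cY=\{-1,0,1\}$ and take the insensitive loss of support vector regression, $L(v,y)=(|v-y|-\frac12)_+$. It satisfies
\begin{equation}\label{eq:pm}
L(v,1)+L(v,-1)\ge1\qquad\text{for all }v\in\Rset .
\end{equation}
Let $h_k(x)=\frac12$ if $k=\min x$, and $h_k(x)=-\frac12$ otherwise. Then $h_k$ has loss $1$ on the label $y_k(x)=-2h_k(x)$ and loss $0$ on the other two, so $M=1$. On a pair $x=\{j,k\}$ we have $y_j(x)=-y_k(x)$. For small $\tau>0$, let $\sD_k(\cdot|x)$ give mass $\tau|x|^\beta$ to $y_k(x)$ and split the rest equally between the other two labels. Every source predictor then has loss $\e=\tau(1+q\kappa_0)$.

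Fix $\theta>0$ small enough for the following conditionals $T_1,\dots,T_n$ to be well defined. At $\{j\}$, $T_j$ gives mass $\theta$ to each of $\pm1$. At $x=\{j,k\}$, it gives mass $2\theta$ to $y_j(x)$ and mass $2\theta((n-1)/q)^{1/\alpha}$ to $y_k(x)$. All remaining mass, at every input, goes to the label $0$.

As $\tau\to0$, the labels other than $y_k(x)$ contribute a bounded amount to $A_k^{T_j}(x)$. Since $\beta(\alpha-1)=\alpha$,
\[
\tau^{\alpha-1}\,\E_{P_k}A_k^{T_j}\ \longrightarrow\ \sum_xP_k(x)\Big(\frac{T_j(y_k(x)|x)}{|x|}\Big)^\alpha=\theta^\alpha,
\]
both for $k=j$ and for $k\ne j$. Hence $\e_{T_j}\to\theta(1+q\kappa_0)^{1/\beta}$ for every $j$.

At a pair $\{j,k\}$, the sum $T_j+T_k$ gives each of $\pm1$ the mass $2\theta(1+((n-1)/q)^{1/\alpha})$. By \eqref{eq:pm}, every predictor $h$ satisfies
\begin{align*}
\sum_{j=1}^n\cL(\sD_{j,T_j},h)
&\ge n(1-q)\theta+\binom n2\frac{q}{n-1}\,2\theta\Big(1+\Big(\frac{n-1}q\Big)^{1/\alpha}\Big)\\
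&=n\theta\big(1+(n-1)^{1/\alpha}q^{1/\beta}\big).
\end{align*}
It follows that
\[
\liminf_{\tau\to0}\ \inf_h\ \max_j\frac{\cL(\sD_{j,T_j},h)}{\e_{T_j}}
\ge\frac{1+(n-1)^{1/\alpha}q^{1/\beta}}{(1+q\kappa_0)^{1/\beta}} .
\]
If $q=(n-1)\kappa_0^{-\alpha}$, then the numerator and $1+q\kappa_0$ both equal $1+(n-1)\kappa_0^{1-\alpha}$. If $q=1$, the denominator is $2$. In both cases the ratio is $C_\alpha(n)$. For small $\tau$, every $h$ therefore has $\cL(\sD_{j,T_j},h)>c\,\e_{T_j}$ for some $j$. This strict inequality persists for $\lambda\in\Delta^\circ$ near the $j$th vertex.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:square}]
The inputs are the pairs in $[p]$, and $P_k$ is uniform on the pairs containing $k$. Let $h_k(x)=1$ if $k=\min x$, and $h_k(x)=-1$ otherwise. Put $s=2p/(p-2)$. The conditional $T_j$ assigns the label $s\,h_j(x)$ if $j\in x$, and the label $0$ otherwise. Then $\cL(\sD_{j,T_j},h_j)=(s-1)^2$, and for $k\ne j$,
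\[
\cL(\sD_{k,T_j},h_k)=\frac{p-2+(s+1)^2}{p-1}=(s-1)^2 .
\]
So $e_{T_j}=(s-1)^2$. At $\{j,k\}$, the labels under $T_j$ and $T_k$ are $s$ and $-s$ in some order, and $(v-s)^2+(v+s)^2\ge2s^2$. Thus $\sum_j\cL(\sD_{j,T_j},h)\ge ps^2$ for every $h$. For some $j$, the ratio of the loss to $e_{T_j}$ is at least $s^2/(s-1)^2=(2p/(p+2))^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:log}]
Let $s=\lfloor\sqrt p\rfloor$. The inputs are the subsets of $[p]$ of size $s$, and $P_k$ is uniform on those containing $k$. Let $\cY=\{0,\dots,p\}$. The predictor $h_k$ gives probability $\frac13$ to each of $0$ and $k$, and $\frac1{3(p-1)}$ to every other label. The conditional $T_j$ assigns the label $j$ if $j\in x$, and the label $0$ otherwise. Then
\[
e_{T_j}=\log3+\frac{s-1}{p-1}\log(p-1)\le\log3+\frac{\log p}{\sqrt p}\le\log3+1 .
\]
For a normalized $h$ and a uniformly random input $x$, Jensen's inequality gives
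\[
\frac1p\sum_j\cL(\sD_{j,T_j},h)=\E_x\Big[\frac1s\sum_{j\in x}-\log h(x,j)\Big]\ge\log s.\qedhere
\]
\end{proof}

In the last two constructions, we may give all sources the conditional $T_j$ and take $\e=e_{T_j}$. A label-free learner sees the same data for every $j$, so for such learners both bounds hold with a common conditional.

\section{Theoretical analysis for the stochastic scenario}\label{app:theory}

We first record a fixed-point lemma. We then study the rule \eqref{eq:center} at a single input, and deduce Lemma~\ref{lem:potential} and Theorem~\ref{th:main}. The proof of Theorem~\ref{th:all} comes last.

\subsection{Fixed point}

The next lemma is the argument of \citet{MMR08} and \citet{HMZ18}, with the lower bound on $z$ made explicit.

\begin{lemma}\label{lem:fixed}
Let $\Phi_1,\dots,\Phi_p\colon\Delta^\circ\to\Rset_+$ be continuous, with $\sum_jz_j\Phi_j(z)\le b$ for all $z$. For every $\gamma>0$ there is a $z\in\Delta^\circ$ such that $\Phi_j(z)\le b+\gamma$ and $z_j\ge\frac{\gamma}{p(b+\gamma)}$ for all $j$.
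\end{lemma}

\begin{proof}
The continuous map
\[
z\longmapsto\Big(\frac{z_j\Phi_j(z)+\gamma/p}{\sum_kz_k\Phi_k(z)+\gamma}\Big)_{j\in[p]}
\]
sends the nonempty compact convex set $\{z\in\Delta:\min_jz_j\ge\frac\gamma{p(b+\gamma)}\}$ into itself. By Brouwer's theorem it has a fixed point. At that point, $z_j\Phi_j(z)\le z_j(\sum_kz_k\Phi_k(z)+\gamma)\le z_j(b+\gamma)$.
\end{proof}

\subsection{Regression model}

Let $a,\kappa,r$ be as in \eqref{eq:param}. Put $a_{jj}=a$, and $a_{jk}=\kappa$ for $j\ne k$. For every $j$,
\begin{equation}\label{eq:row}
\sum_{k=1}^pa_{jk}^{1-\alpha}=a^{1-\alpha}+(p-1)\kappa^{1-\alpha}=C_\alpha(p)^\alpha .
\end{equation}
Indeed, let $\nu=(p-1)^{1/\alpha}$. If $\nu\le\kappa_0$, then $a=1$ and $\kappa=\kappa_0$. Otherwise $\kappa=a\nu$, and the sum equals $a^{1-\alpha}(1+\nu)=2^{-\alpha}(1+\nu)^\alpha$.

\begin{lemma}\label{lem:scalar}
For all $q>0$, $a+\kappa q^r\le(1+q)^\beta$.
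\end{lemma}

\begin{proof}
Let $\psi(s)=\log\big((1+\exp s)^\beta-a\big)$ and $\omega=1/(1+\exp s)$. Then $\psi'>0$ and
\[
\frac\beta{\psi'(s)}=\frac{1-a\omega^\beta}{1-\omega}=a\,\frac{1-\omega^\beta}{1-\omega}+\frac{1-a}{1-\omega}.
\]
The right side increases with $\omega$, because $\omega^\beta$ is convex and $0<a\le1$. Since $\omega$ decreases with $s$, the function $\psi$ is convex. Therefore $\psi(s)\ge\psi(0)+\psi'(0)s=\log\kappa+rs$. Take $s=\log q$.
\end{proof}

The main step is to write one prediction as a convex combination of the source predictions in a different way for each domain $j$, while limiting the total use made of each source $k$.

\begin{lemma}\label{lem:local}
Let $S\subseteq[p]$ be nonempty, and fix real numbers $(v_k)_{k\in S}$. For positive weights $t=(t_k)_{k\in S}$, let $v$ minimize $\sum_kt_k|v-v_k|^{1+r}$. There is a nonnegative matrix $(w_{jk})_{j,k\in S}$, continuous in $t$ and with rows summing to one, such that
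\[
v=\sum_kw_{jk}v_k\quad\text{for every }j,\qquad\qquad
\sum_ja_{jk}\,t_j\,w_{jk}^\beta\le t_k\quad\text{for every }k .
\]
\end{lemma}

\begin{proof}
If all the $v_k$ are equal, the identity matrix works, since $a\le1$. Otherwise, let $d_k=|v-v_k|$. The objective is strictly convex and differentiable, so $v$ is unique, depends continuously on $t$, and satisfies
\[
Z:=\sum_{k:\,v_k<v}t_kd_k^r=\sum_{k:\,v_k>v}t_kd_k^r>0 .
\]
Let $\pi_k=t_kd_k^r/Z$. Write $j\sim k$ if $v_j$ and $v_k$ lie strictly on opposite sides of $v$. Then $\sum_{k\sim j}\pi_k=1$ whenever $d_j>0$. Define
\[
w_{jk}=\pi_k\,\frac{d_j}{d_j+d_k}\quad\text{if }j\sim k,
\]
set the other off-diagonal entries to zero, and let $w_{jj}=1-\sum_{k\ne j}w_{jk}$. For $v_j<v_k$ this reads
\[
w_{jk}=\frac{t_k(v_k-v)_+^r\,(v-v_j)_+}{Z\,(v_k-v_j)},
\]
and the case $v_j>v_k$ is symmetric. Hence the matrix is continuous in $t$.

If $d_j=0$, row $j$ and column $j$ are those of the identity, and both claims hold for that index. If $d_j>0$, then $w_{jj}=\sum_{k\sim j}\pi_kd_k/(d_j+d_k)\ge0$. Averaging the identities $v=(d_kv_j+d_jv_k)/(d_j+d_k)$ over $k\sim j$, with weights $\pi_k$, proves the first claim.

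Now fix $k$ with $d_k>0$, and put $q_j=d_k/d_j$ for $j\sim k$. Then $w_{kk}=\sum_{j\sim k}\pi_j/(1+q_j)$, so Jensen's inequality gives
\[
w_{kk}^\beta\le\sum_{j\sim k}\frac{\pi_j}{(1+q_j)^\beta}.
\]
For $j\sim k$ we have $w_{jk}=\pi_k/(1+q_j)$, $\pi_k^\beta\le\pi_k$ and $t_j\pi_k=t_k\pi_jq_j^r$. Thus
\[
t_jw_{jk}^\beta\le\frac{t_k\pi_jq_j^r}{(1+q_j)^\beta}.
\]
Adding these bounds and applying Lemma~\ref{lem:scalar}, we obtain
\[
\sum_ja_{jk}t_jw_{jk}^\beta\le t_k\sum_{j\sim k}\pi_j\,\frac{a+\kappa q_j^r}{(1+q_j)^\beta}\le t_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
At each $x$, apply Lemma~\ref{lem:local} with $S=\{k:P_k(x)>0\}$, $v_k=h_k(x)$ and $t_k=z_kP_k(x)^\beta$. The minimizer is $g_z(x)$. Call the matrix $w_{jk}(x)$. In the sums below, $j$ and $k$ are restricted to the set $S$ of the input $x$. Define
\begin{equation}\label{eq:phi}
\Phi_j(z)=\sum_{x,k}a_{jk}\Big(\frac{P_j(x)w_{jk}(x)}{P_k(x)}\Big)^\beta P_k(x)B_k(x).
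\end{equation}
These functions are continuous. Omitting the argument $x$, the second claim of Lemma~\ref{lem:local} gives
\[
\sum_jz_j\Phi_j(z)=\sum_{x,k}P_k^{1-\beta}B_k\sum_ja_{jk}t_jw_{jk}^\beta\le\sum_{x,k}z_kP_kB_k\le B .
\]
By the first claim of that lemma, convexity of the loss, \eqref{eq:holder} and H\"older's inequality,
\begin{align*}
\cL(\sD_{j,T},g_z)
&\le\sum_{x,k}P_jw_{jk}\,(A_k^T)^{1/\alpha}B_k^{1/\beta}\\
&=\sum_{x,k}\Big[a_{jk}^{1-\alpha}P_kA_k^T\Big]^{1/\alpha}
\Big[a_{jk}\Big(\frac{P_jw_{jk}}{P_k}\Big)^\beta P_kB_k\Big]^{1/\beta}\\
&\le\Big[\sum_{k=1}^pa_{jk}^{1-\alpha}\,\E_{P_k}A_k^T\Big]^{1/\alpha}\Phi_j(z)^{1/\beta}.
\end{align*}
By \eqref{eq:row}, the first factor is at most $C_\alpha(p)A_T^{1/\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{All conditionals.} Lemmas~\ref{lem:potential} and~\ref{lem:fixed} give the statement about $g_z$. Let $\gamma\to0$ and take a limit point $h\in\cH$ of these predictors. A finite convex function on $\Rset$ is continuous, so $\cL(\sD_{\lambda,T},h)\le C_\alpha(p)\sigma_T$ for all $T$ and $\lambda$. This settles the case $n=p$.

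This argument applies to any number of sources greater than one. About $A_k^T$ and $B_k$, it uses only that they are nonnegative, that they satisfy \eqref{eq:holder}, and that their means under $P_k$ are at most $A_T$ and $B$.

\emph{Fewer than $p$ conditionals.} Let $\cT=\{T_1,\dots,T_n\}$ with $n<p$. For a probability vector $\zeta$ on $[p]\times[n]$, define
\[
F(h,\zeta)=\sum_{j,s}\zeta_{js}\big(\cL(\sD_{j,T_s},h)-C_\alpha(n)\,\sigma_{T_s}\big).
\]
This function is continuous, convex in $h\in\cH$ and linear in $\zeta$, and both domains are compact and convex. The minimax theorem \citep{Sion58} gives $\min_h\max_\zeta F=\max_\zeta\min_hF$. It thus suffices to show $\min_hF(h,\zeta)\le0$ for each $\zeta$. By continuity, we may assume that all entries of $\zeta$ are positive.

Let $\lambda^s_j=\zeta_{js}/\sum_k\zeta_{ks}$. We form $n$ new sources, with marginals $Q_s=P_{\lambda^s}$ and predictors $f_s=h_{\lambda^s}\in\cH$, and set
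\[
\bar A_s^T=\sum_k\frac{\lambda_k^sP_k}{Q_s}A_k^T,\qquad
\bar B_s=\sum_k\frac{\lambda_k^sP_k}{Q_s}B_k .
\]
By convexity, \eqref{eq:holder} and H\"older's inequality,
\[
\sum_yT(y|x)L(f_s(x),y)\le\bar A_s^T(x)^{1/\alpha}\bar B_s(x)^{1/\beta}.
\]
Also, $\E_{Q_s}\bar A_s^T\le A_T$ and $\E_{Q_s}\bar B_s\le B$. If $n\ge2$, the first part of the proof applies to the new sources. It gives an $h$ lying pointwise between the $f_s$, hence in $\cH$, such that
\[
\cL(\sD_{\lambda^s,T_s},h)\le C_\alpha(n)\,\sigma_{T_s}\qquad\text{for every }s .
\]
If $n=1$, the same inequality holds for $h=f_1$, by H\"older's inequality. Averaging over $s$ with weights $\sum_k\zeta_{ks}$ gives $F(h,\zeta)\le0$.
\end{proof}

\subsection{All orders simultaneously}

\begin{proof}[Proof of Theorem~\ref{th:all}]
For $z\in\Delta^\circ$, define the measure
\[
\mu_j(x,y,k)=\frac{P_j(x)}{P_z(x)}\,z_k\sD_k(x,y)\,L(h_k(x),y),
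\]
and let $\Psi_j(z)$ be its total mass. The functions $\Psi_j$ are continuous, and $\sum_jz_j\Psi_j(z)=\sum_kz_k\cL(\sD_k,h_k)\le\e$. Lemma~\ref{lem:fixed} gives a $z$ with $\Psi_j(z)\le\e+\gamma$ and $1/z_j\le p(\e+\gamma)/\gamma$ for all $j$. This choice does not involve $\alpha$, $c$ or $T$.

Let $\rho(x,y,k)=T(y|x)/\sD_k(y|x)$. Since $P_j/P_z\le1/z_j$, we have $\mu_j(x,y,k)\le Mz_k\sD_k(x,y)/z_j$. By convexity of the loss and H\"older's inequality,
\begin{align*}
\cL(\sD_{j,T},h_z)&\le\sum_{x,y,k}\mu_j\,\rho
\ \le\ c\,\Psi_j(z)+\sum_{x,y,k}\mu_j\,(\rho-c)_+\\
&\le c\,\Psi_j(z)+\Psi_j(z)^{1/\beta}\big(M\chi_T(c)/z_j\big)^{1/\alpha}.
\end{align*}
Substituting the bounds on $\Psi_j(z)$ and $1/z_j$ proves the inequality. The last assertion follows from $\chi_T(0)=A_T$.
\end{proof}

\section{Specific analysis for the squared and cross-entropy losses}\label{app:specific}

\begin{lemma}\label{lem:euclid}
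Problem~\eqref{eq:concave} has a concave objective and a maximizer $z$. Suppose that a conditional $T$ and a map $\phi\colon\cY\to\Rset^d$ satisfy $\E_{\sD_{k,T}}\|u_k(x)-\phi(y)\|^2\le b$ for all $k$. Then
\[
\E_{\sD_{j,T}}\|u_z(x)-\phi(y)\|^2\le4b+2\gamma\qquad\text{for all }j .
\]
\end{lemma}

\begin{proof}
A weighted mean minimizes the weighted sum of squared distances. So for all positive $z$, all $x$ and all $v\in\Rset^d$,
\begin{equation}\label{eq:mean}
\sum_kz_kP_k(x)\|u_z(x)-u_k(x)\|^2\le\sum_kz_kP_k(x)\|v-u_k(x)\|^2 .
\end{equation}
Let $R_k(z)=\E_{P_k}\|u_z-u_k\|^2$. By \eqref{eq:mean}, $G(z')\le\sum_kz'_kR_k(z)$ for all positive $z$ and $z'$, with equality at $z'=z$. As $G$ is smooth on the positive orthant, it is concave with gradient $(R_k(z))_k$.

The function $G$ is bounded on $\Delta^\circ$, so the logarithmic term ensures that a maximizer $z$ exists. At that point, $R_k(z)+\gamma/(pz_k)$ does not depend on $k$. Averaging with weights $z_k$ shows that its value is $G(z)+\gamma$. Next, take $v=\phi(y)$ in \eqref{eq:mean}, multiply by $T(y|x)$ and sum over $x$ and $y$. This gives $G(z)\le b$, and hence $R_j(z)\le b+\gamma$. The claim follows from
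\[
\|u_z-\phi\|^2\le2\|u_z-u_j\|^2+2\|u_j-\phi\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:square}]
Apply Lemma~\ref{lem:euclid} with $u_k=h_k$, $\phi(y)=y$, $b=e_T$ and $\gamma=\delta/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:log}]
Let $h$ be given by \eqref{eq:logrule}, with $\gamma=\delta/(8\log p)$. Each $u_k(x)$ is a nonnegative unit vector, so $u_z(x)\ne0$, and $h$ is well defined and normalized. Let $\phi(y)$ be the coordinate vector of $y$ in $\Rset^{\cY}$. Then
\[
\|u_k(x)-\phi(y)\|^2=2-2\sqrt{h_k(x,y)}\le-\log h_k(x,y).
\]
The squared distance from $\phi(y)$ to the line spanned by $u_z(x)$ is $1-\bar h(x,y)$, and it is at most $\|u_z(x)-\phi(y)\|^2$. Lemma~\ref{lem:euclid} therefore gives
\begin{equation}\label{eq:miss}
\E_{\sD_{j,T}}\big[1-\bar h(x,y)\big]\le4e_T+2\gamma .
\end{equation}

Let $\bar P=\frac1p\sum_kP_k$. We claim that, at every $(x,y)$,
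\begin{equation}\label{eq:point}
P_j\log\frac1h\ \le\ 4(\log p)\,P_j\,(1-\bar h)+P_j\log\frac1{h_j}+\bar P\log\frac1{h^0}.
\end{equation}
All three terms on the right are nonnegative.

Suppose first that $\bar h\ge\frac12$. By convexity,
\[
\log\frac1h\le\log\frac1{\bar h}+\frac1p\log\frac1{h^0}\le2(1-\bar h)+\frac1p\log\frac1{h^0}.
\]
Since $2\le4\log p$ and $P_j/p\le\bar P$, the claim holds.

Suppose next that $\bar h<\frac12$. Then $2\log p\le4(\log p)(1-\bar h)$, and $\log\frac1h\le\log p+\log\frac1{h^0}$. If $P_j\le\bar P$, this proves the claim. If $P_j>\bar P$, then $h^0\ge\frac{P_j}{p\bar P}h_j\ge h_j/p$. Hence $\log\frac1h\le2\log p+\log\frac1{h_j}$, and the claim holds again.

Finally, convexity gives $\bar P\log\frac1{h^0}\le\frac1p\sum_kP_k\log\frac1{h_k}$. Multiply \eqref{eq:point} by $T(y|x)$, sum over $x$ and $y$, and use \eqref{eq:miss}:
\[
\cL(\sD_{j,T},h)\le4(\log p)(4e_T+2\gamma)+2e_T=(2+16\log p)\,e_T+\delta.\qedhere
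\]
\end{proof}

\section{Convergence of the multiplicative updates}\label{app:mw}

We use the following form of \citet[Theorem 2.2]{CBL06}. For any $N$ gain vectors in $[0,1]^p$, exponential weights with rate $\sqrt{8(\log p)/N}$ collect a total gain within $\sqrt{(N/2)\log p}$ of that of the best coordinate.

\begin{proof}[Proof of Proposition~\ref{prop:mw}]
By Lemma~\ref{lem:potential}, $\Phi_j(z^i)\le B/z_j^i\le\Lambda$ and $\sum_j\pi_j^i\Phi_j(z^i)\le B/(1-\theta)\le(1+2\theta)B$. The regret bound, applied to the gains $\Phi_j(z^i)/\Lambda$, gives for every $j$
\[
\frac1N\sum_{i=1}^N\Phi_j(z^i)\le(1+2\theta)B+\Lambda\sqrt{\frac{\log p}{2N}}\le(1+3\theta)B .
\]
By convexity of the loss, Lemma~\ref{lem:potential} and concavity of $s\mapsto s^{1/\beta}$,
\[
\cL(\sD_{j,T},g)\le C_\alpha(p)A_T^{1/\alpha}\Big(\frac1N\sum_{i=1}^N\Phi_j(z^i)\Big)^{1/\beta}
\le(1+3\theta)\,C_\alpha(p)\,\sigma_T.\qedhere
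\]
\end{proof}

\end{document}
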